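# Which Scale-Lifetime Diagrams Occur on the Torus?

Claude

*Autonomous unpublished manuscript*

## Abstract

A scale-lifetime diagram follows the bumps of a smoothed density as the concentration $\kappa$ of the von Mises kernel varies. We determine the possible limits of the underlying persistence diagrams, for uniformly bounded densities that may depend on $n$, on the scale axis $\kappa=n^s$ as $n\to\infty$. On $\mathbb T^d$ with $d\ge2$, a suitably normalised continuous family of functions is a uniform limit of such scale spaces, up to continuously varying homeomorphisms, if and only if it obeys the weak parabolic maximum principle. For limit diagrams made of finitely many continuous curves, this leaves only two laws: peaks do not fall and pits do not rise as $\kappa$ grows. In particular, any finite collection of continuous nonnegative curves is the limit of the scale-lifetime diagrams of the finite bumps of unimodal densities. On the circle, the same two laws force every such curve to be nondecreasing.

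**keywords:** bump hunting, maximum principle, persistent homology, scale space, von Mises distribution

## 1 Introduction

Bump hunting by persistent homology measures each mode of a density estimate by its lifetime. Sommerfeld et al. (2017) plot the lifetimes against the smoothing parameter, and Yu (2023) develops this *scale-lifetime diagram* for angular data, using the von Mises kernel on the torus. The target of inference there is the smoothed density $f_\kappa$. In the protein data studied by Yu, the lifetimes of the modes grow gradually with $\kappa$. We ask how much of this behaviour is forced. Which pictures can a scale-lifetime diagram show?

On the line, Gaussian smoothing never creates modes (Silverman, 1981). On the circle this holds for the wrapped normal kernel, though not exactly for the von Mises kernel (Huckemann et al., 2016). In two dimensions even Gaussian smoothing can split a bump (Lifshitz and Pizer, 1990). What survives is the *causality* of Koenderink (1984): smoothing does not enhance a local extremum. This is the maximum principle for the heat equation.

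Much less is known in the converse direction. Damon (1995) classified the generic local transitions of heat flow, and Chen and Edelsbrunner (2011) bounded the decay of persistence at large times. The closest result we know is due to Enciso et al. (2019). They construct solutions in which a local hot spot follows a prescribed path, or a component of a level set changes its topology in a prescribed way. Their approximation is smooth, but it does not control the solution elsewhere, and so it does not prescribe a persistence diagram. Chambers et al. (2025) show that moving persistence diagrams can be braided, for distance functions rather than for smoothing.

**Significance and Contribution of This Paper** Theorem 1 is a global converse to the maximum principle on $\mathbb T^d$, $d\ge2$. Every suitably normalised causal family is, up to homeomorphisms, a uniform limit of von Mises scale spaces. The approximation holds on the whole torus and at every scale $\kappa=n^s$ with $s$ in a given compact interval of $(0,\infty)$. It therefore controls the entire persistence diagram in every degree. The densities depend on $n$. This is unavoidable, because a fixed continuous density gives a limit that is constant in $s$.

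Theorem 2 gives a necessary and sufficient condition on the diagrams themselves, when they consist of finitely many continuous curves. Corollary 1 transfers the result to diagrams computed from $n$ observations, for $s<2/d$.

The construction draws on several known ideas. Adding small corrections at ever finer scales goes back to Nash (1954), and multi-scale initial data are known to produce complicated heat flows (Vázquez and Zuazua, 2002). The flexibility of diffeomorphisms in integral norms for $d\ge2$ appears in Brenier and Gangbo (2003). Iterated sawtooth shears are used in the theory of mixing (Drivas et al., 2022).

## 2 Definitions and Backgrounds

### 2.1 Scale Space on the Torus

Let $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$, and let $c_0=(2\pi)^{-d}$ be the uniform density. The von Mises kernel is
$$K_\kappa(x)=\prod_{l=1}^d p_\kappa(x_l),\qquad p_\kappa(t)=\frac{e^{\kappa\cos t}}{2\pi I_0(\kappa)}.$$
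Let $H_\kappa$ be the wrapped normal density with covariance $\kappa^{-1}I$. The following facts, as $\kappa\to\infty$, are checked in the Appendix.

* **(K1)** $\|K_\kappa-H_\kappa\|_1\to0$.
* **(K2)** $p_\kappa(0)=O(\sqrt\kappa)$.
* **(K3)** The mass of $K_\kappa$ outside the ball of radius $r$ about $0$ tends to zero if $r\sqrt\kappa\to\infty$.

Fix $0<a<b$. A sequence $(f^n)$ of continuous probability densities on $\mathbb T^d$ is *admissible* if $\sup_n\|f^n\|_\infty<\infty$. For $s\in[a,b]$ put
$$F^n_s=K_{n^s}*f^n,\qquad U^n_s=H_{n^s}*f^n.$$
Larger $s$ means less smoothing. By (K1) and the heat equation,
$$\sup_s\|F^n_s-U^n_s\|_\infty\to0,\qquad \partial_sU^n_s=-\tfrac12 n^{-s}(\log n)\,\Delta U^n_s. \tag{1}$$

### 2.2 Persistent Homology

For a continuous $h:\mathbb T^d\to\mathbb R$, let $\mathrm{dgm}_k(h)$ be the multiset of finite birth-death pairs $(\beta,\delta)$, $\beta>\delta$, in degree $k$ of the upper level sets of $h$. Coefficients are in $\mathbb Z/2$. Classes that never die are omitted, and we record $\max h$ and $\min h$ separately. The *lifetime* of a pair is $\beta-\delta$. The scale-lifetime diagram plots the lifetimes in degree zero against the scale.

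Diagrams are unchanged when $h$ is composed with a homeomorphism. We also use two standard results, where $W_\infty$ is the bottleneck distance.

* **Stability** (Cohen-Steiner et al., 2007; Chazal et al., 2016). For continuous $h$ and $h'$, we have $W_\infty(\mathrm{dgm}_k(h),\mathrm{dgm}_k(h'))\le\|h-h'\|_\infty$.
* **Symmetry** (Cohen-Steiner et al., 2009). The map $(\beta,\delta)\mapsto(-\delta,-\beta)$ takes $\mathrm{dgm}_{d-1}(h)$ onto $\mathrm{dgm}_0(-h)$. This extends from Morse functions to continuous functions by stability.

### 2.3 Causal Families

We call a continuous function $g:[a,b]\times\mathbb T^d\to\mathbb R$, written $g_s(x)$, *causal* if
$$\max_{\overline V}g_s\le\max\Big\{\max_{\overline V}g_{s'},\ \max_{[s,s']\times\partial V}g\Big\} \tag{2}$$
for all $s<s'$ and all nonempty open $V\subseteq\mathbb T^d$, and if the same holds for $-g$. A maximum over the empty set is $-\infty$. Causality is preserved by uniform limits.

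**Lemma 1.** *If $(\varphi_s)$ is a continuous family of homeomorphisms of $\mathbb T^d$, then $U^n_s\circ\varphi_s$ is causal.*

*Proof.* Let $\theta>0$. Suppose that $U^n_t(\varphi_t(x))+\theta t$ attains its maximum over $[s,s']\times\overline V$ at a point with $t<s'$ and $x\in V$. Put $y=\varphi_t(x)$. The map $(t,x)\mapsto(t,\varphi_t(x))$ is a homeomorphism, so $y\in\varphi_{t'}(V)$ for all $t'$ near $t$. Hence $\Delta U^n_t(y)\le0$ and $\partial_tU^n_t(y)+\theta\le0$, which contradicts (1). Letting $\theta\to0$ gives (2). The same argument applies to $-U^n$. □

## 3 Realising Causal Families

We cut a causal family into short steps. Section 3.1 rearranges the end of each step so that it nearly agrees with the beginning, except on a thin set. Section 3.2 scatters that set so finely that the kernel detects it only at the intended scale. Section 3.3 assembles the steps.

Throughout this section $d\ge2$. A homeomorphism is *piecewise linear* (PL) if it is affine on each simplex of a finite triangulation. It then has finitely many linear parts, all invertible.

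### 3.1 A Single Step

**Lemma 2.** *Let $g$ be causal, let $s<s'$, and suppose $\|g_t-g_{t'}\|_\infty\le\varepsilon$ for all $t,t'\in[s,s']$. Let $0<\eta\le\varepsilon$, and let $v^0\in\mathbb R^d$ have no zero coordinate. Then there are a positive multiple $v$ of $v^0$ and an isotopy $(P^\tau)_{\tau\in[0,1]}$ from the identity to a PL homeomorphism $P$ such that, for every $y\in\mathbb T^d$,*
$$|g_{s'}(P^\tau(y+\theta v))-g_s(y)|\le18\varepsilon\quad\text{for all }\tau,\theta\in[0,1], \tag{3}$$
$$\int_0^1|g_{s'}(P(y+\theta v))-g_s(y)|\,d\theta\le3\eta. \tag{4}$$

*Proof.* Divide the torus into a grid of congruent cubes. Take the cubes and $v$ so small that $g_s$ varies by at most $\eta$ over distances up to $|v|$ plus the diameter of a cube. Let $x_1,\dots,x_q$ be the centres, and put $c_i=g_s(x_i)$.

Firstly, we trace each value $c_i$ to the scale $s'$. We claim that a path on which $|g_{s'}-c_i|<2\varepsilon$ joins $x_i$ to a point $y_i$ with $g_{s'}(y_i)=c_i$. There is nothing to prove if $g_{s'}(x_i)=c_i$, so by symmetry assume $g_{s'}(x_i)<c_i$. Let $V$ be the component of $\{g_{s'}>c_i-2\varepsilon\}$ containing $x_i$. On $[s,s']\times\partial V$ we have $g\le c_i-\varepsilon$. By (2), $g_{s'}\ge c_i$ at some point of $V$. Follow a path in $V$ from $x_i$ towards that point, and stop when $g_{s'}$ first equals $c_i$. This proves the claim.

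Secondly, we move all the $x_i$ to their targets without accumulating errors. For $\ell\in\mathbb Z$ let
$$W_\ell=\{4\ell\varepsilon-2\varepsilon<g_{s'}<4\ell\varepsilon+6\varepsilon\}.$$
Sets $W_\ell$ with distinct indices of the same parity are disjoint. With $\ell(i)=\lfloor c_i/(4\varepsilon)\rfloor$, the points $x_i$ and $y_i$ lie in one component of $W_{\ell(i)}$. Perturb the $y_i$ within these components so that all $2q$ points are distinct and $|g_{s'}(y_i)-c_i|<\eta$.

Since $d\ge2$, the component containing $x_i$ and $y_i$ stays connected when the other $2q-2$ points are removed. It therefore supports an isotopy, fixing those points, from the identity to a PL homeomorphism taking $x_i$ to $y_i$. To obtain it, move $x_i$ through a chain of small cubes, coning each move to the boundary of its cube.

Run these isotopies one after another, first all those with $\ell(i)$ even and then all those with $\ell(i)$ odd. Call the resulting isotopy $R^\tau$ and its end $R$. During either stage, each point is fixed or remains in a single $W_\ell$. Hence
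$$\|g_{s'}\circ R^\tau-g_{s'}\|_\infty\le16\varepsilon,\qquad R(x_i)=y_i.$$

Lastly, we contract most of each cube towards its centre. Choose a neighbourhood $O_i$ of $x_i$ on which $|g_{s'}\circ R-c_i|<\eta$. Define the *core* of a cube to be the concentric cube with $1-\omega$ times its side. No coordinate of $v$ vanishes, so the set of $\theta\in[0,1]$ for which $y+\theta v$ lies in no core has measure $O(\omega)$, uniformly in $y$. Fix $\omega>0$ so that this measure is at most $\eta/(18\varepsilon)$.

Let $Q$ be a product of PL homeomorphisms of the circle that fix the grid points, chosen so that $Q$ maps the $i$th core into $O_i$. Linear interpolation gives an isotopy $Q^\tau$ from the identity to $Q$ that preserves every cube. Put $P^\tau=R^\tau\circ Q^\tau$.

The left side of (3) is at most $16\varepsilon+\varepsilon+\eta\le18\varepsilon$. The integrand in (4) is at most $2\eta$ when $y+\theta v$ lies in a core. By (3), the remaining $\theta$ contribute at most $\eta$. □

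### 3.2 Placing the Steps on the Scale Axis

Let $g\ge0$ be causal, with $\min g_a\le c_0\le\max g_a$. Extend it by $g_s=g_a$ for $0\le s\le a$; the extension is causal. Fix $\varepsilon>0$. Choose an integer $L$ such that $b/L\le a$ and $\|g_t-g_{t'}\|_\infty\le\varepsilon$ whenever $|t-t'|\le b/L$. Put
$$s_i=ib/L,\qquad\eta=\varepsilon/L.$$

Choose a PL homeomorphism $\Phi_0$ such that the mean of $g_0\circ\Phi_0$ is within $\varepsilon$ of $c_0$. It suffices to send most of the torus close to a point where $g_0=c_0$. Let $D_0$ be the set of images of the first coordinate vector $e_1$ under the linear parts of $\Phi_0$.

Suppose a finite set $D_i\subset\mathbb R^d\setminus\{0\}$ is given, with $i<L$. Choose $\xi_i\in\mathbb Z^d$ with no zero coordinate and with $\xi_i\cdot w\ne0$ for all $w\in D_i$. Since $d\ge2$, some vector orthogonal to $\xi_i$ has no zero coordinate. Apply Lemma 2 on $[s_i,s_{i+1}]$ with this vector, obtaining $v_i$, $P_i^\tau$ and $P_i$. Define
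$$D_{i+1}=\{\pm\pi^{-1}(\xi_i\cdot w)Av_i:\ w\in D_i,\ A\text{ a linear part of }P_i\}.$$
This is again a finite set of nonzero vectors.

All these choices are now fixed, and we introduce a large integer $N$. Constants in $O(\cdot)$ may depend on the choices, but not on $N$. Let $\sigma(t)=\pi^{-1}\mathrm{dist}(t,2\pi\mathbb Z)$ and
$$S_i^\tau(y)=y+\tau\,\sigma(N\xi_i\cdot y)\,v_i.$$
Because $\xi_i\cdot v_i=0$, this is a homeomorphism of $\mathbb T^d$ with inverse $S_i^{-\tau}$. Define
$$\Phi_{i+1}=P_i\circ S^1_i\circ\Phi_i,\qquad u_i=g_{s_i}\circ\Phi_i.$$
The map $\Phi_i$ has Lipschitz constant $O(N^i)$, and (3) gives
$$\|u_{i+1}-u_i\|_\infty\le18\varepsilon. \tag{5}$$

The next lemma shows that at coarse scales the difference is much smaller, at every point of the torus.

**Lemma 3.** *As $N\to\infty$, uniformly for $1\le\kappa\le N^{2i}$,*
$$\big\|K_\kappa*|u_{i+1}-u_i|\big\|_\infty\le3\eta+o(1).$$
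*In particular, the mean of $|u_{i+1}-u_i|$ is at most $3\eta+o(1)$.*

*Proof.* Fix $x$ and let $\gamma_i(t)=\Phi_i(x+te_1)$. All estimates below are uniform in $x$. We first show by induction that:

> On any interval of length $N^{-i}$, the curve $\gamma_i$ consists of $O(1)$ affine pieces, each with velocity $N^i(w+O(1/N))$ for some $w\in D_i$.

A PL map cuts a segment of bounded length into boundedly many affine pieces, which gives the case $i=0$. Now take an interval of length $N^{-i-1}$. On each piece of $\gamma_i$, the phase $N\xi_i\cdot\gamma_i$ has slope
$$N^{i+1}(\xi_i\cdot w+O(1/N)), \tag{6}$$
so it passes $O(1)$ corners of $\sigma$. Between corners, $S_i^1\circ\gamma_i$ has velocity
$$N^{i+1}\big(\pm\pi^{-1}(\xi_i\cdot w)v_i+O(1/N)\big).$$
The resulting segments have length $O(1)$. Applying $P_i$ cuts each into $O(1)$ pieces and multiplies the velocities by linear parts of $P_i$. This completes the induction.

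Next let $I$ be any interval of length $\rho=N^{-i-1/2}$. On $I$, the curve $\gamma_i$ stays within $O(N^{-1/2})$ of a point $y$. Since $g$ and $P_i$ are uniformly continuous and do not depend on $N$,
$$|u_{i+1}-u_i|(x+te_1)=G\big(\sigma(N\xi_i\cdot\gamma_i(t))\big)+o(1),\qquad t\in I,$$
where $G(\theta)=|g_{s_{i+1}}(P_i(y+\theta v_i))-g_{s_i}(y)|$.

As $\xi_i\cdot w\neq0$, the slope (6) has order exactly $N^{i+1}$. Thus, apart from a set of length $O(N^{-i-1})=o(\rho)$, the interval $I$ is made up of intervals on which the phase runs linearly through one period. On each of these, $\sigma$ is uniformly distributed on $[0,1]$. By (4), the average of $|u_{i+1}-u_i|(x+te_1)$ over $I$ is at most $3\eta+o(1)$.

Finally, $p_\kappa$ is even and decreasing on $[0,\pi]$. Suppose a periodic function $h\ge0$ has average at most $B$ on every interval of length $\rho$. Cutting at the multiples of $\rho$ gives
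$$\int_{-\pi}^{\pi}p_\kappa h\le2B\rho\sum_{0\le j\rho\le\pi}p_\kappa(j\rho)\le B\,(1+2\rho\,p_\kappa(0)).$$
By (K2), $\rho\,p_\kappa(0)=O(N^{-1/2})$. Convolution in the first coordinate therefore gives the required bound, and convolution in the other coordinates preserves it. The last assertion holds because convolution preserves means. □

### 3.3 Limits of Scale Spaces

**Theorem 1.** *Let $d\ge2$, and let $g:[a,b]\times\mathbb T^d\to\mathbb R$ be continuous. The following are equivalent.*

(i) *There are an admissible sequence $(f^n)$ and continuous families of homeomorphisms $(\varphi^n_s)_{s\in[a,b]}$ of $\mathbb T^d$ such that*
$$\sup_{s\in[a,b]}\|K_{n^s}*f^n-g_s\circ\varphi^n_s\|_\infty\to0.$$

(ii) *The family $g$ is causal and nonnegative, and $\min g_a\le c_0\le\max g_a$.*

*When they hold, $f^n$ can be taken to be a constant multiple of $g_b\circ\varphi^n_b$.*

*Proof.* Assume (i). By (1), $g$ is the uniform limit of the families $U^n_s\circ(\varphi^n_s)^{-1}$, which are causal by Lemma 1. The other conditions hold because each $F^n_s$ is a probability density.

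Assume (ii). Carry out the construction of Section 3.2 with $N=\lceil n^{b/(2L)}\rceil$. For $s=s_i+\tau(s_{i+1}-s_i)$ with $\tau\in[0,1]$, put
$$\varphi_s=P_i^\tau\circ S_i^\tau\circ\Phi_i.$$
This family is continuous in $s$, and $\varphi_{s_i}=\Phi_i$. By (3),
$$\|g_s\circ\varphi_s-u_i\|_\infty\le19\varepsilon. \tag{7}$$

Let $s\in[a,b]$. Then $s\in[s_i,s_{i+1}]$ for some $1\le i<L$, and $\kappa=n^s$ satisfies $(N-1)^{2i}\le\kappa\le N^{2(i+1)}$. Write
$$u_L=u_{i-1}+(u_{i+1}-u_{i-1})+\sum_{j=i+1}^{L-1}(u_{j+1}-u_j),$$
and convolve each of the three terms with $K_\kappa$.

The map $\Phi_{i-1}$ varies by $O(N^{-1/2})$ over distances $N^{-i+1/2}$. By (K3), the first term therefore becomes $u_{i-1}+o(1)$. By (5), the second has norm at most $36\varepsilon$. By Lemma 3, the third has norm at most $3L\eta+o(1)=3\varepsilon+o(1)$. Combining these estimates with (5) and (7),
$$\sup_{s\in[a,b]}\|K_{n^s}*u_L-g_s\circ\varphi_s\|_\infty\le76\varepsilon+o(1).$$

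By Lemma 3 and the choice of $\Phi_0$, the mean of $u_L$ is within $4\varepsilon+o(1)$ of $c_0$. For small $\varepsilon$ and all sufficiently large $n$, the density $u_L/\int u_L$ is thus bounded by $2\|g\|_\infty$. Its approximation error is at most $C\varepsilon$, where $C$ depends only on $d$ and $\|g\|_\infty$. Letting $\varepsilon$ tend to zero sufficiently slowly with $n$ proves (i). The last assertion follows from $u_L=g_b\circ\varphi_b$. □

By (K1), the theorem also holds for the heat kernel. If the initial data need not be densities, an affine change of values removes the normalisation in (ii). Thus, up to homeomorphisms and a change of time, the causal families are exactly the uniform limits of heat flows on $\mathbb T^d$, $d\ge2$.

## 4 Attainable Diagrams

### 4.1 Vineyards

Following Cohen-Steiner et al. (2006), we call the path of a point in a moving diagram a *vine*. A *finite vineyard* consists of continuous functions $m$, $M$ and $\beta_j,\delta_j$ $(1\le j\le J)$ on $[a,b]$, together with degrees $k_j\in\{0,\dots,d-1\}$, such that
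$$0\le m\le\delta_j\le\beta_j\le M,\qquad m\le c_0\le M.$$
These inequalities hold for the minimum, the maximum and the finite pairs of any continuous density. Let $\mathcal D_k(s)$ be the multiset of points $(\beta_j(s),\delta_j(s))$ with $k_j=k$ and $\beta_j(s)>\delta_j(s)$.

The vineyard is *attainable* if some admissible sequence satisfies, uniformly in $s$ and for every $k$,
$$\min F^n_s\to m(s),\qquad\max F^n_s\to M(s),\qquad W_\infty(\mathrm{dgm}_k(F^n_s),\mathcal D_k(s))\to0.$$

**Theorem 2.** *For every $d\ge1$, an attainable finite vineyard satisfies the following conditions.*

(V1) *$M$ is nondecreasing. If $k_j=0$, then $\beta_j$ is nondecreasing on every interval on which $\beta_j>\delta_j$.*

(V2) *$m$ is nonincreasing. If $k_j=d-1$, then $\delta_j$ is nonincreasing on every interval on which $\beta_j>\delta_j$.*

*For $d\ge2$, every finite vineyard satisfying (V1) and (V2) is attainable. Moreover, the densities can be chosen to have no finite pairs in any degree and to have connected upper level sets.*

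*Proof of necessity.* By (1), we may replace $F^n$ with $U^n$. This family is causal, and each $U^n_s$ is real analytic. Taking $V=\mathbb T^d$ in (2) shows that $M$ is nondecreasing.

In this proof we count $(\max h,-\infty)$ as an additional pair of degree zero, and $(M,-\infty)$ as an additional vine. For $t<t'$, let $r(h;t,t')$ be the number of components of $\{h>t\}$ in which $h$ exceeds $t'$. For analytic $h$, it is the number of pairs of degree zero with birth above $t'$ and death at most $t$.

Suppose $\|U^n_\tau-U^n_s\|_\infty\le\theta$ for all $\tau\in[s,s']$, where $t+\theta<t'$. Then
$$r(U^n_{s'};t+\theta,t')\ge r(U^n_s;t,t'). \tag{8}$$
Indeed, let $V$ be a component counted on the right. On $[s,s']\times\partial V$ we have $U^n\le t+\theta$. By (2), $V$ contains a point where $U^n_{s'}>t'$. The component of that point in $\{U^n_{s'}>t+\theta\}$ misses $\partial V$, so it lies in $V$. Distinct sets $V$ thus give distinct components.

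Now suppose that (V1) fails for the $j$th vine. Consider the first time at which $\beta_j$ drops to a suitable level $c$. This gives $s^*>a$ with $\beta_j(s^*)=c>\delta_j(s^*)$, and with $\beta_j>c$ just before $s^*$.

Choose $\theta>0$ so that no coordinate of a vine at time $s^*$ lies in $[c-5\theta,c+5\theta]\setminus\{c\}$. Choose $s_*<s^*$ so that $\beta_j(s_*)>c$ and all finite coordinates vary by less than $\theta$ on $[s_*,s^*]$. Put $t'=(c+\beta_j(s_*))/2$, so that $0<t'-c<\theta/2$. Fix $n$ so large that all the approximation errors are below $t'-c$.

Let $\tau\in[s_*,s^*]$. A pair of $U^n_\tau$ with birth above $t'$ and death at most $c-2\theta$ is too long to be matched with the diagonal. No vine has its death in $[c-4\theta,c-\theta]$, so the death of this pair is below $c-3\theta$. Hence
$$r(\tau):=r(U^n_\tau;c-3\theta,t')=r(U^n_\tau;c-2\theta,t').$$
Applying (8) along a sufficiently fine partition of $[s_*,s^*]$ gives $r(s_*)\le r(s^*)$.

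Let $q$ be the number of vines of degree zero whose birth exceeds $c$ and whose death is below $c$ at time $s^*$. Every pair counted by $r(s^*)$ is matched with one of them, so $r(s^*)\le q$. At time $s_*$, these $q$ vines and the $j$th vine are all matched with pairs counted by $r(s_*)$. Thus $r(s_*)\ge q+1$, a contradiction.

The argument did not use positivity. Applied to $-U^n$, together with the symmetry of Section 2.2, it proves (V2). □

*Proof of sufficiency.* We first extend the vineyard to $[a,b+1]$ so that every vine ends on the diagonal. Keep $m$ and $M$ constant after $b$. If $k_j=0$, keep $\beta_j$ constant and raise $\delta_j$ linearly to it. Otherwise keep $\delta_j$ constant and lower $\beta_j$ linearly to it. Since $d\ge2$, conditions (V1) and (V2) still hold.

Place small simplices $T_j$ of dimension $k_j+1$ in the torus, with a common vertex $o$ and otherwise disjoint. Triangulate the torus so that $o$, the $T_j$ and their boundary spheres $\partial T_j$ are subcomplexes. At time $s$, assign values to the simplices of this triangulation as follows:

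* $M(s)$ to $o$;
* $\beta_j(s)$ to the other simplices in $\partial T_j$;
* $\delta_j(s)$ to the remaining simplices in $T_j$;
* $m(s)$ to all others.

The value of a face is at least that of any simplex containing it. Let $g_s$ take these values at the barycentres and be linear on the barycentric subdivision.

The set $\{g_s\ge c\}$ deformation retracts onto the subcomplex $\Sigma_c$ of simplices with value at least $c$. For $m(s)<c\le M(s)$, this subcomplex is the wedge at $o$ of the discs $T_j$ with $c\le\delta_j(s)$ and the spheres $\partial T_j$ with $\delta_j(s)<c\le\beta_j(s)$. For $c\le m(s)$, it is the torus. Hence $g_s$ has the prescribed extrema and diagrams.

We check that $g$ is causal. Suppose (2) fails for $V$ and $s<s'$. Let $t$ be the last time in $[s,s']$ at which $\max_{\overline V}g_t\ge\max_{\overline V}g_s$. Then $t<s'$, and $c=\max_{\overline V}g_t$ exceeds the values of $g_t$ on $\partial V$. So $V$ contains a whole component $Z$ of $\{g_t\ge c\}$, and $g_t=c$ on $Z$.

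By the description of $\Sigma_c$, the set $Z$ contains either $o$, or the free endpoint of a segment $T_j$ with $\beta_j(t)>\delta_j(t)$. By (V1), the value of $g$ at that point does not decrease just after $t$. This contradicts the choice of $t$.

For $-g$, the same reasoning gives a component $Z\subseteq V$ of a set $\{g_t\le c\}$, with $g_t=c$ on $Z$. We need a point of $Z$ at which $g$ does not increase just after $t$. By linearity, $Z$ contains a barycentre. Passing to a coface, it contains the barycentre of a $d$-simplex.

If that simplex is not contained in any $T_j$, its value is $m$, and (V2) applies. Otherwise it lies in some $T_j$ with $k_j=d-1$, and its value is $\delta_j$. Then (V2) applies unless $\beta_j(t)=\delta_j(t)$. In this last case, every simplex of $T_j$ other than $o$ has value $c$. Crossing faces of dimension $d-1\ge1$, the set $Z$ reaches the barycentre of a $d$-simplex contained in no $T_i$, and we are back in the first case.

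Thus Theorem 1 applies on $[a,b+1]$, and stability shows that the vineyard is attainable. Each $f^n$ is a multiple of $g_{b+1}$ composed with a homeomorphism. The function $g_{b+1}$ has no finite pairs, and its upper level sets are connected. □

The consequences depend on the dimension. On the circle, both conditions apply to the same vine, so every lifetime $\beta_j-\delta_j$ is nondecreasing. On $\mathbb T^2$, the death of a bump and the birth of a ring may move freely within the basic inequalities. For $d\ge3$, vines of degrees $1,\dots,d-2$ obey no further law.

### 4.2 Diagrams Computed from Data

Given independent observations $X_1,\dots,X_n$ from $f^n$, let $\hat f_\kappa(x)=n^{-1}\sum_{i=1}^nK_\kappa(x-X_i)$. We call a density *unimodal* if its upper level sets are connected. Lists of lifetimes are padded with zeros.

**Corollary 1.** *Let $d\ge2$ and $0<a<b<2/d$. Let $\lambda_1,\dots,\lambda_J:[a,b]\to[0,\infty)$ be any continuous functions. There is an admissible sequence of unimodal densities with the following property. Uniformly in $s\in[a,b]$ and in probability, the $J$ largest lifetimes in $\mathrm{dgm}_0(\hat f_{n^s})$ converge to $\lambda_1(s),\dots,\lambda_J(s)$ arranged in decreasing order, and the next largest converges to zero.*

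*Proof.* Take a constant $M\ge\max\{c_0,\max_j\|\lambda_j\|_\infty\}$. Apply Theorem 2 with $m=0$, $k_j=0$, $\beta_j=M$ and $\delta_j=M-\lambda_j$. The Appendix shows that $\sup_s\|\hat f_{n^s}-F^n_s\|_\infty\to0$ in probability when $b<2/d$. Each ordered lifetime changes by at most twice the bottleneck distance, so stability completes the proof. □

For example, take $J=1$ and $\lambda_1(s)=\max\{0,\sin\nu s\}$ with $\nu$ large. A second bump then grows to lifetime $1$ and fades away as many times as we wish, although the true density is unimodal. Any confidence band whose width tends to zero eventually declares this bump significant wherever $\lambda_1(s)>0$. That conclusion is correct for the smoothed density, which is what the band is designed to cover.

## 5 Conclusion and Discussions

Firstly, in the limit considered here, the maximum principle is the only law governing the evolution of a scale space on $\mathbb T^d$, $d\ge2$. For finite vineyards it reduces to (V1) and (V2).

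Secondly, the growth of lifetimes with $\kappa$ is forced in this limit on the circle, but on the two-dimensional torus it is a property of the particular data. To pass from the bumps of $f_\kappa$ to those of $f$, one needs an assumption beyond boundedness, such as a known modulus of continuity.

Thirdly, our realisation is asymptotic and allows extra features with vanishing lifetimes. We have not tracked how large $n$ must be. We also leave open which diagrams occur exactly, or within a fixed window such as $0<\kappa<50$, where the von Mises and heat kernels differ.

## Appendix

**Kernel estimates.** The rescaled density $\kappa^{-1/2}p_\kappa(t/\sqrt\kappa)$, on $|t|\le\pi\sqrt\kappa$, is proportional to $\exp\{\kappa(\cos(t/\sqrt\kappa)-1)\}$. This function tends to $e^{-t^2/2}$ and is dominated by $e^{-2t^2/\pi^2}$. The normalising constants therefore converge, and the rescaled density tends to the standard normal density in $L^1$. This gives (K2) and (K3). Wrapping does not increase $L^1$ distance, and taking products gives (K1).

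**Uniform consistency.** For $1\le\kappa\le n^b$, the variable $K_\kappa(x-X_i)$ lies in $[0,B_n]$, where $B_n=O(n^{bd/2})$ by (K2). Its variance is at most $B_n\|f^n\|_\infty$. For fixed $\varepsilon>0$, Bernstein's inequality gives
$$P\big(|\hat f_\kappa(x)-(K_\kappa*f^n)(x)|>\varepsilon\big)\le2\exp(-c\,n^{1-bd/2}),$$
with $c>0$ independent of $n$, $x$ and $\kappa$. The first derivatives of $K_\kappa(x)$ in $(x,\kappa)$ are bounded by a polynomial in $n$. A union bound over a grid of polynomial size in $\mathbb T^d\times[1,n^b]$ therefore proves uniform convergence in probability when $b<2/d$.
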